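# Exact Selection of Minimally Unsatisfiable Subformulae beyond the Integral-Point Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bruni proved that, for CNF formulae with the integral-point property, the minimally unsatisfiable subformulae (MUS) correspond to the vertices of a polyhedron, so that one can be selected by linear programming. The property fails for quadratic and q-Horn formulae. We show that, for every CNF formula, those vertices correspond exactly to the renamable Horn MUS. Our main result goes past this family: a linear-time algorithm selects a MUS in any CNF formula containing an unsatisfiable q-Horn subformula. For 2-CNF this improves the known quadratic bound and answers a question of Kullmann and Clewer. For balanced formulae with nonnegative clause costs, a cheapest MUS is found with a nearly linear number of arithmetic operations. Three lower bounds, assuming P ≠ NP or the Strong Exponential Time Hypothesis, limit further extensions.

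**Keywords:** Linear-time algorithms, MUS selection, q-Horn formulae

## 1. Introduction

Let $\mathcal F$ be a formula in conjunctive normal form (CNF), with $m$ clauses, variables $\alpha_1,\dots,\alpha_n$, and $\|\mathcal F\|$ occurrences of literals. When $\mathcal F$ is unsatisfiable, one usually wants an explanation from which nothing can be left out. Such an explanation is a *minimally unsatisfiable subformula* (MUS). The standard way to obtain one is the subtractive filter, which tries to delete each clause in turn. It makes $m$ satisfiability tests, so it takes quadratic time even when each test takes linear time.

Bruni (2005) replaced these tests by one linear program, building on the description of irreducible infeasible subsystems by Gleeson and Ryan (1990). His main theorem assumes the *integral-point property*. This holds for Horn, renamable Horn, extended Horn and balanced formulae. It fails for quadratic formulae (2-CNF) and for the q-Horn formulae of Boros et al. (1990), which generalize both Horn and quadratic formulae.

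For Horn formulae, efficient selection by unit propagation is known (see Marques-Silva et al., 2016), and all MUS can be listed with polynomial delay (Peñaloza and Sertkaya, 2010). Finding a smallest one is NP-hard (Liberatore, 2008). For quadratic formulae, a smallest MUS can be found in polynomial time (Buresh-Oppenheim and Mitchell, 2006), and the possible shapes of a MUS have been classified (Abbasizanjani and Kullmann, 2026). The work closest to ours is that of Kullmann and Clewer (2026), who *recognize* minimally unsatisfiable 2-CNF in linear time. For *selection* they record the quadratic bound of the filter, and ask whether it can be improved, possibly to linear time (their Question 4.6).

We first determine what Bruni's linear program selects when no hypothesis is made: exactly the renamable Horn MUS (Sect. 3). We then answer the question of Kullmann and Clewer (Sect. 4). This leads to the main result, Theorem 4, which selects a MUS in time $O(\|\mathcal F\|)$ whenever $\mathcal F$ contains an unsatisfiable q-Horn subformula (Sect. 5). That subformula need not be known, and the other clauses are arbitrary. Clause costs are treated in Sect. 6, and conditional lower bounds in Sect. 7.

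## 2. Minimal Unsatisfiability and Unit Propagation

Formulae are sets of clauses, and clauses are sets of literals. Input clauses are nonempty and contain no complementary pair, and every variable occurs in some clause. The complement of a literal $a$ is $\bar a$. Running times refer to the usual random-access model.

**Definition 1.** A *MUS* of $\mathcal F$ is an unsatisfiable $\mathcal M\subseteq\mathcal F$ whose proper subsets are all satisfiable. The *selection problem* asks for a MUS, or for the answer that none exists.

**Definition 2.** A formula is *renamable Horn* if, after complementing some variables, every clause has at most one positive literal. It is *q-Horn* if its literals have weights $\beta(a)\in[0,1]$ with $\beta(a)+\beta(\bar a)=1$ and $\sum_{a\in C}\beta(a)\le1$ for every clause $C$ (see Boros et al., 1994).

Weights in $\{0,1\}$ give the renamable Horn formulae. The constant weight $1/2$ gives the quadratic ones.

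A *derivation* in $\mathcal F$ is a sequence $(l_1,R_1),\dots,(l_t,R_t)$, where the literals $l_i$ have distinct variables, $R_i\in\mathcal F$, and
$$l_i\in R_i\subseteq\{l_i,\bar l_1,\dots,\bar l_{i-1}\}.$$
A clause is *open* if it contains no $l_i$. Its *residue* is obtained by deleting all the $\bar l_i$ from it. A *conflict* is an open clause with empty residue. The derivation is *complete* if no open clause has a residue of size one. Unit propagation, continued past any conflicts, computes a complete derivation in linear time (see Dowling and Gallier, 1984).

The *trace* $T(\mathcal N)$ of a set $\mathcal N$ of open clauses is the least superset of $\mathcal N$ that contains $R_i$ whenever one of its clauses contains $\bar l_i$. One backward pass computes it in linear time. Tracing a single conflict is a standard technique, and we claim no novelty for that case of the next lemma.

LEMMA 1. *Suppose the clauses of $\mathcal N$ are open and have distinct residues, which form a minimally unsatisfiable formula (possibly just the empty clause). Then $T(\mathcal N)$ is a MUS.*

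*Proof.* Let $I=\{i:R_i\in T(\mathcal N)\}$. By induction on $i$, a model of $T(\mathcal N)$ makes $l_i$ true for all $i\in I$. It would therefore satisfy the residues of $\mathcal N$, so no model exists.

If a clause of $\mathcal N$ is deleted, make all the $l_i$ true and use the other variables to satisfy the remaining residues.

Suppose $R_j$ is deleted, with $j\in I$. Let $D$ be the least set that contains $j$, and contains $i\in I$ whenever $\bar l_h\in R_i$ for some $h\in D$. Make $l_i$ false for $i\in D$ and true otherwise. This satisfies $R_i$ for all $i\in I\setminus\{j\}$. For $h=\max D$, the literal $\bar l_h$ occurs in the trace, but in no $R_i$ with $i\in I$. Hence it satisfies some clause of $\mathcal N$. The residues of the other clauses of $\mathcal N$ can then be satisfied with the other variables. ∎

## 3. The Linear Relaxation

Write $x(\alpha_i)=x_i$ and $x(\neg\alpha_i)=1-x_i$. The *relaxation* of $\mathcal F$ is
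$$\sum_{a\in C}x(a)\ge1\quad(C\in\mathcal F),\qquad \mathbf 0\le x\le\mathbf 1.\tag{1}$$
If a complete derivation has no conflict, then (1) is feasible: give value 1 to the derived literals and $1/2$ to the other variables.

For clause multipliers $y$, put $d(a)=\sum_{C\ni a}y_C$. Let $P(\mathcal F)$ be the polyhedron of all $(y,w)$ satisfying
$$y\ge\mathbf 0,\qquad w_i\ge d(\alpha_i),\quad w_i\ge d(\neg\alpha_i)\quad(1\le i\le n),\qquad \sum_Cy_C-\sum_iw_i\ge1.\tag{2}$$
This is system (8) of Bruni (2005) in different coordinates. His multipliers for $x_i\le1$ and $-x_i\le0$ are $w_i-d(\neg\alpha_i)$ and $w_i-d(\alpha_i)$. The *support* of $(y,w)$ is $\{C:y_C>0\}$.

We say that $\mathcal F$ has the *integral-point (IP) property* if each of its subformulae with a feasible relaxation is satisfiable. Bruni states the property for classes, and his proof applies it to subformulae in this way.

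THEOREM 1. (Bruni, 2005) *The support of each vertex of $P(\mathcal F)$ contains a MUS. If $\mathcal F$ has the IP property, then $P(\mathcal F)$ is empty exactly when $\mathcal F$ is satisfiable, and the supports of its vertices are the MUS of $\mathcal F$.*

We shall use weak duality in the following form. Let $\varphi\ge0$ be a function on literals with $\varphi(a)+\varphi(\bar a)=\lambda$ for all $a$. Since $\sum_a d(a)\varphi(a)\le\lambda\sum_iw_i$, every point of $P(\mathcal F)$ satisfies
$$\sum_Cy_C\Big(\lambda-\sum_{a\in C}\varphi(a)\Big)\ge\lambda.\tag{3}$$
Taking $\lambda=1$ shows that the support of any point has an infeasible relaxation.

The next theorem builds on the classical links between unit refutations and linear programming (Blair et al., 1986), and between unit refutations and renamable Horn formulae (Henschen and Wos, 1974). For Horn formulae, the reading of multipliers as counts of clause uses goes back to Jeroslow and Wang (1989).

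THEOREM 2. *For every CNF formula $\mathcal F$, taking supports is a bijection from the vertices of $P(\mathcal F)$ to the renamable Horn MUS of $\mathcal F$. All MUS are obtained if and only if $\mathcal F$ has the IP property.*

*Proof.* We first associate a vertex with the trace $\mathcal M$ of a conflict $K$. Discard the unused steps of the derivation and write $\mathcal M=\{R_1,\dots,R_t,R_{t+1}\}$, with $R_{t+1}=K$. This is a MUS by Lemma 1, and making the $l_i$ positive turns it into a Horn formula. Define
$$y_{R_{t+1}}=1,\qquad y_{R_i}=\sum_{j:\ \bar l_i\in R_j}y_{R_j}\quad(i=t,\dots,1).\tag{4}$$
Give the variable of $l_i$ the $w$-value $y_{R_i}$, and set all other coordinates to zero. The resulting point $v(\mathcal M)$ has support $\mathcal M$, and every constraint of (2) other than $y\ge\mathbf 0$ is tight there. These equalities, together with $y_C=0$ for $C\notin\mathcal M$, force (4) and determine $w$. Hence $v(\mathcal M)$ is a vertex, and it depends only on $\mathcal M$.

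Now let $v$ be any vertex. The relaxation of its support is infeasible, so a complete derivation within the support has a conflict. Let $\mathcal M$ be its trace. Every constraint tight at $v$ is tight at $v(\mathcal M)$, and therefore $v=v(\mathcal M)$.

Next let $\mathcal M$ be a renamable Horn MUS, renamed to be Horn. A complete derivation in $\mathcal M$ has a conflict, since otherwise making the unassigned variables false would give a model. By minimality, the trace of the conflict is $\mathcal M$. This proves the bijection.

If $\mathcal F$ has the IP property, each MUS has an infeasible relaxation, and so it is the trace of a conflict. Conversely, if every MUS is a support, (3) shows that every unsatisfiable subformula has an infeasible relaxation. ∎

A vertex thus always gives an exact MUS. However, $P(\mathcal F)$ is empty whenever $\mathcal F$ has no renamable Horn MUS, so such formulae need another method.

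## 4. The Quadratic Case

In this section every clause of $\mathcal Q$ has exactly two literals. The *implication digraph* has the literals as vertices, and arcs $\bar a\to b$ and $\bar b\to a$ for each clause $(a\vee b)$. An assignment *violates* an arc if its tail is true and its head is false, that is, if it falsifies the clause of the arc. The *mirror* of a walk $a_0\to\dots\to a_h$ is $\bar a_h\to\dots\to\bar a_0$. It uses the same clauses.

By Aspvall et al. (1979), $\mathcal Q$ is unsatisfiable if and only if some strongly connected component contains a complementary pair, and such a pair can be found in linear time. Two paths joining the pair in opposite directions give an unsatisfiable subformula, but their intersections can make clauses redundant. We remove this redundancy with one scan and at most two changes of the pair.

**Definition 3.** A walk is *regular* if its literals have distinct variables. A *loop for* $u$ is a walk
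$$L:\quad \bar u=p_0\to p_1\to\dots\to p_k\to p_{k+1}=u$$
in which $p_0,\dots,p_k$ is regular. A *lasso from* $u$ is a walk
$$Z:\quad u=z_0\to z_1\to\dots\to z_t$$
in which $z_0,\dots,z_{t-1}$ is regular and $z_t=\bar z_s$ for some $s<t$. Its *knot* is $z_s$, and its *stem* is $z_0,\dots,z_s$.

Lassos are the nearly regular paths of Kullmann and Clewer (2026).

**Definition 4.** For $L$ and $Z$ as above, a *contact of index* $i$ is a literal of $Z$ equal to $p_i$ or $\bar p_i$, where $1\le i\le k$. A *run* is a maximal subwalk of $Z$, made of one or more contacts, of the form $p_e\to p_{e+1}\to\cdots$ (*positive*) or $\bar p_e\to\bar p_{e-1}\to\cdots$ (*negative*). Its *entry index* is $e$. The pair $(L,Z)$ is *ordered* if:

- the stem has no contact;
- all contacts after a positive run with entry index $e$ have index less than $e$;
- all contacts after a negative run with entry index $e$ have index greater than $e$.

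An ordered pair is *one-sided* if it does not have runs of both signs.

The mirror of $L$ is also a loop for $u$. Replacing $L$ by its mirror exchanges the signs of the runs and keeps an ordered pair ordered.

The formulae in the next lemma are among those classified by Abbasizanjani and Kullmann (2026). We verify minimality directly and do not use the classification.

LEMMA 2. *The clauses of a one-sided pair form a MUS.*

*Proof.* The loop forces $u$. The lasso then forces both its knot and the complement of its knot, so the clauses are unsatisfiable.

We may assume that all runs are positive. Then $\{p_1,\dots,p_k\}\cup\{z_0,\dots,z_{t-1}\}$ contains no complementary pair, so its literals can be given values freely. The runs are subpaths of both walks, and they appear on $L$ in the reverse of their order on $Z$. For each arc $\varepsilon$ of $L$ or $Z$, we give an assignment violating no other arc of these walks.

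*Case 1: $\varepsilon$ is $z_h\to z_{h+1}$ with $h<s$.* Make $z_{h+1},\dots,z_s$ false and all other literals of the above set true. Then $z_t$ is true, and $p_0$ is the only false literal of $L$. Only $\varepsilon$ is violated.

*Case 2: $\varepsilon$ is $z_h\to z_{h+1}$ with $h\ge s$.* Make $z_0,\dots,z_h$ true and $z_{h+1},\dots,z_{t-1}$ false. Then $z_t$ is false, and $\varepsilon$ is the only violated arc of $Z$. Along $L$ we meet the false literal $\bar u$, some false runs, at most one run containing $\varepsilon$, some true runs, and the true literal $u$. Choose a dividing point on $L$: at $\varepsilon$ if it lies in a run, and otherwise between the false and the true items of this list. Make the unassigned $p_i$ false before that point and true after it. No other arc is violated.

*Case 3: $\varepsilon$ is $p_i\to p_{i+1}$ and lies in no run.* Make the stem false, $p_1,\dots,p_i$ true, and $p_{i+1},\dots,p_k$ false. Then $\varepsilon$ is the only violated arc of $L$. Along $Z$ we meet the false stem, some false runs, some true runs, and the true literal $z_t$. Assign the remaining literals so that all false literals of $Z$ precede all true ones.

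An arc of $L$ that lies in a run is covered by Case 2. Hence deleting any clause leaves a satisfiable formula. ∎

LEMMA 3. *If $\mathcal Q$ is unsatisfiable, an ordered pair can be found in linear time.*

*Proof.* Take a simple path joining two complementary literals of one strongly connected component. Let $u$ be its first literal whose complement occurs earlier. The subpath from $\bar u$ to $u$ is a loop $L$, written as in Definition 3. The component also contains a simple path $Y$ from $u$ to $\bar u$.

*Scanning $Y$.* We grow a set $S$ of literals with no complementary pair. It is a disjoint union of paths, called *blocks*. We maintain indices $f<g$ such that the literals of $S$ on the variables of $p_1,\dots,p_k$ are exactly
$$\bar p_1,\dots,\bar p_f\quad\text{and}\quad p_g,\dots,p_k.$$
Initially the only block is $\{u\}$, with $f=0$ and $g=k+1$.

At each step, let $b$ be the last literal of $Y$ belonging to $S$. Since $\bar u\notin S$, it has a successor $c$ on $Y$. If $\bar c\in S$, stop. Otherwise add a block with *entry* $c$, as follows.

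- If $c=p_e$, then $f<e<g$. Add the *positive* block $p_e\to\dots\to p_{g-1}$, and set $g=e$.
- If $c=\bar p_e$, then $f<e<g$. Add the *negative* block $\bar p_e\to\dots\to\bar p_{f+1}$, and set $f=e$.
- If the variable of $c$ is not on $L$, add the block $\{c\}$.

Positive and negative blocks are called *signed*. On $Y$, the entry $c$ comes after all older members of $S$. Thus the next $b$ belongs to the newest block, and we call it the *exit* of that block. The exit of $\{u\}$ is $u$. With an array of positions on $Y$, an exit is found in time proportional to the size of its block. The scan therefore takes linear time.

*Forming a lasso.* Let $W$ traverse the blocks in order, each from entry to exit, and then move to the final literal $c$. Put $r=\bar c$, and let $B$ be the block containing $r$. If $r$ is not after the exit of $B$, then $W$ is a lasso with knot $r$.

Otherwise, let $b$ be the exit of $B$. Extend $W$ by the mirror of the part of $B$ from $b$ to $r$, and redefine $r=b$. The variables of $B$ after $b$ were not used when the blocks were traversed, so $W$ is again a lasso with knot $r\in B$.

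If there is no signed block up to and including $B$, then $(L,W)$ is ordered. Its stem has no contact, its runs are the traversed parts of the signed blocks, and the updates of $f$ and $g$ give the index conditions.

*Changing the loop.* Otherwise, let $B^*$ be the last signed block up to and including $B$. After mirroring $L$ if necessary, it is positive, with entry $p_e$. Take $f$ at the time $B^*$ was added. Then $\bar p_f$ is the entry of the last earlier negative block, or is $u$ if there is none. In both cases it lies on $W$ before $p_e$. Define
$$L^*:\quad \bar p_e\to\bar p_{e-1}\to\dots\to\bar p_f,\quad\text{followed by the part of }W\text{ from }\bar p_f\text{ to }p_e.$$
The variables of $p_{f+1},\dots,p_e$ belong to no block before $B^*$. All other variables of $L^*$ belong to such blocks. Hence $L^*$ is a loop for $p_e$.

Let $Z^*$ be the part of $W$ starting at $p_e$. It is a lasso with knot $r$, and uses no variable of a block before $B^*$. Its contacts with $L^*$ are therefore exactly its literals on the variables of $p_{f+1},\dots,p_{e-1}$. These form the traversed parts of the signed blocks after $B^*$. All such blocks come after $B$, so the stem has no contact.

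The mirror of $L^*$ contains $p_{f+1},\dots,p_{e-1}$ consecutively and in their original order. The index conditions again follow from the updates of $f$ and $g$. Thus this mirror and $Z^*$ form an ordered pair. ∎

LEMMA 4. *From an ordered pair, a one-sided pair can be found in linear time.*

*Proof.* Suppose $(L,Z)$ has runs of both signs, and let $r$ be its knot. Take the last two consecutive runs of opposite signs. After mirroring $L$ if necessary, they are
$$p_e\to\dots\to p_h\qquad\text{and then}\qquad\bar p_i\to\dots\to\bar p_j,$$
where $j\le i<e\le h$. All later runs are negative, with indices strictly between $i$ and $e$. Let $E$ be the part of $Z$ from $p_h$ to $\bar p_i$. Its inner literals are not contacts, so
$$L':\quad p_i\to\dots\to p_h,\quad\text{followed by }E,$$
is a loop for $\bar p_i$.

Let $Z'$ consist of three consecutive pieces: the part of $Z$ from $\bar p_i$ to its end $\bar r$; the mirror of the stem, from $\bar r$ to $\bar u$; and the part of $L$ from $\bar u$ to $p_j$.

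The first two pieces together form a regular walk, because $Z$ is a lasso and $\bar p_i$ comes after its stem. Their contacts with $L$ have index at least $j$. Hence $Z'$ is regular until its last literal $p_j$. It is a lasso from $\bar p_i$, with stem $\bar p_i\to\dots\to\bar p_j$.

The inner variables of $L'$ are those of $p_{i+1},\dots,p_h$ and the inner variables of $E$. The latter do not occur in $Z'$. The former occur in $Z'$ exactly in the runs of $Z$ after $\bar p_j$. Relative to $L'$, these runs are still negative, and all their indices are decreased by $i$. None meets the new stem. Therefore $(L',Z')$ is one-sided. ∎

THEOREM 3. *A MUS of an unsatisfiable formula $\mathcal Q$ with exactly two literals per clause can be selected in time $O(\|\mathcal Q\|)$.*

*Proof.* Store with each arc a pointer to its clause. Apply Lemmas 3 and 4, and output the clauses of the resulting pair. They form a MUS by Lemma 2. ∎

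## 5. Propositional Formulae: the Main Result

We now allow unit clauses and clauses of any length.

THEOREM 4. *There is an algorithm which, given any CNF formula $\mathcal F$, runs in time $O(\|\mathcal F\|)$ and does the following.*

- *If $\mathcal F$ contains an unsatisfiable q-Horn subformula, it returns a MUS of $\mathcal F$, which is itself q-Horn.*
- *Otherwise, it reports that no such subformula exists.*

*If $P(\mathcal F)$ is nonempty, the first case holds and the output is the support of a vertex.*

*Proof.* Compute a complete derivation. If it has a conflict, return the trace of that conflict. By the proof of Theorem 2, this is a renamable Horn MUS and the support of a vertex. A conflict must occur when $P(\mathcal F)\ne\emptyset$, because (1) is then infeasible.

Suppose there is no conflict. Let $\mathcal Q$ consist of the residues of size two. Remove duplicates by radix sorting, keeping one original clause for each residue, and test $\mathcal Q$ for satisfiability.

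If $\mathcal Q$ is unsatisfiable, select a MUS of it by Theorem 3, and let $\mathcal N$ be the corresponding original clauses. Return $T(\mathcal N)$, which is a MUS by Lemma 1. It is q-Horn, with weight 1 on the derived literals, 0 on their complements, and $1/2$ elsewhere.

If $\mathcal Q$ has a model $\tau$, we prove that every q-Horn $\mathcal G\subseteq\mathcal F$ is satisfiable. Extend $\tau$ arbitrarily to all variables, and let $\beta$ be weights for $\mathcal G$. Make the derived literals true. On each other variable of $\mathcal G$, make true the literal of weight less than $1/2$, or follow $\tau$ if both weights equal $1/2$.

The residue of an open clause of $\mathcal G$ has at least two literals. If one has weight less than $1/2$, the clause is satisfied. Otherwise the residue has exactly two literals, both of weight $1/2$. It then belongs to $\mathcal Q$ and is satisfied by $\tau$. The negative report is therefore correct.

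Each step of the algorithm takes linear time. ∎

**Example.** Consider the clauses
$$C_1=(\alpha_1\vee\alpha_2),\quad C_2=(\neg\alpha_2\vee\alpha_3\vee\neg\alpha_4),\quad C_3=(\alpha_1\vee\neg\alpha_3),\quad C_4=(\neg\alpha_1\vee\alpha_3),$$
$$C_5=(\neg\alpha_2\vee\neg\alpha_3),\quad C_6=(\neg\alpha_1\vee\alpha_2),\quad C_7=(\alpha_4).$$
The point $(\frac12,\frac12,\frac12,1)$ solves (1), so $P(\mathcal F)$ is empty. After deriving $\alpha_4$, we have the ordered pair
$$\neg\alpha_1\to\alpha_2\to\alpha_3\to\alpha_1,\qquad \alpha_1\to\alpha_3\to\neg\alpha_2\to\neg\alpha_1,$$
which uses all six residues. Lemma 4 replaces it by
$$\alpha_2\to\alpha_3\to\neg\alpha_2,\qquad \neg\alpha_2\to\neg\alpha_1\to\alpha_2.$$
The trace is the MUS $\{C_1,C_2,C_5,C_6,C_7\}$.

Theorem 4 solves the selection problem completely on any class whose unsatisfiable members contain an unsatisfiable q-Horn subformula. On such a class, the negative report means that the formula is satisfiable. Table I lists examples. SLUR formulae are included because, by their definition, the unsatisfiable ones are refuted by unit propagation (Schlipf et al., 1995).

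*Table I. Classes on which Theorem 4 solves MUS selection in linear time.*

| Class | IP property | Tracing a conflict suffices |
|---|---|---|
| Horn, renamable Horn | yes | yes |
| Extended Horn, balanced | yes | yes |
| SLUR | no | yes |
| Quadratic | no | no |
| Q-Horn | no | no |

## 6. Clause Costs and Balanced Formulae

Given costs $c_C\ge0$, Bruni (2005) steers the selection by the linear program
$$\min\Big\{\sum_Cc_Cy_C:\ (y,w)\in P(\mathcal F)\Big\}.\tag{5}$$
He also allows costs on the multipliers of the bounds $\mathbf 0\le x\le\mathbf 1$, but those multipliers vanish at every vertex by the proof of Theorem 2. We solve (5) by adapting Knuth's (1977) generalization of Dijkstra's algorithm.

THEOREM 5. *If $P(\mathcal F)\neq\emptyset$ and $c\ge\mathbf 0$, an optimal vertex of (5) can be found with $O(\|\mathcal F\|+n\log n)$ arithmetic operations and comparisons.*

*Proof.* We build a complete derivation, giving each derived literal a label $\delta$. An open clause $C$ with residue $\{a\}$ *offers* $a$ at the price
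$$c_C+\sum_{b\in C\setminus\{a\}}\delta(\bar b).$$
Always accept a cheapest offer, and use its price as the label. Labels are nondecreasing, since each newly created offer has the latest label as a summand. Clause counters and a Fibonacci heap with one entry per variable (Fredman and Tarjan, 1987) give the stated bound.

The final derivation has a conflict. Choose a conflict $K$ minimizing $\lambda=c_K+\sum_{b\in K}\delta(\bar b)$, and let $\mathcal M$ be its trace. Multiply the equations defining $\lambda$ and the labels used in $\mathcal M$ by the multipliers (4), and add them. The labels cancel, so $v(\mathcal M)$ has cost $\lambda$.

To prove optimality, put $\varphi(\bar l_i)=\min\{\delta(l_i),\lambda/2\}$ and $\varphi(l_i)=\lambda-\varphi(\bar l_i)$ for every derived literal $l_i$. Put $\varphi=\lambda/2$ elsewhere. By (3), it suffices to show that every clause satisfies
$$c_C+\sum_{a\in C}\varphi(a)\ge\lambda.$$
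Call a literal *low* if its $\varphi$-value is less than $\lambda/2$. A low literal is some $\bar l_i$, with value $\delta(l_i)$. The inequality is clear if two literals of $C$ are not low. If all are low, $C$ is a conflict, and it follows from the choice of $K$.

Suppose exactly one literal $a\in C$ is not low, and let $\kappa=c_C+\sum_{b\in C\setminus\{a\}}\varphi(b)$. We may assume $\kappa<\lambda/2$. Consider the first moment at which all the other literals of $C$ are false. If the variable of $a$ is already assigned, its label is at most $\kappa$, because labels are nondecreasing. Otherwise $C$ offers $a$ at price $\kappa$ until that variable is assigned, and again its label is at most $\kappa$. Since $a$ is not low, the derived literal must be $a$ itself. Hence $\varphi(a)\ge\lambda-\kappa$, as required. ∎

The objective of (5) counts clauses with the multiplicities (4), so its optimum need not be a cheapest MUS. Balanced formulae do not have this difficulty.

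**Definition 5.** A formula is *balanced* if, in its signed clause-variable matrix, the entries of each square submatrix with two nonzeros per row and per column have sum divisible by four.

The relaxation of a balanced formula has only integral vertices (Conforti and Cornuéjols, 1995). Since subformulae are balanced too, the IP property holds.

THEOREM 6. *In a MUS of a balanced formula, each variable occurs once with each sign, and the clause-variable incidence graph is a tree. Consequently, for an unsatisfiable balanced formula with nonnegative costs, a MUS minimizing $\sum_{C\in\mathcal M}c_C$ can be selected with $O(\|\mathcal F\|+n\log n)$ arithmetic operations and comparisons.*

*Proof.* Every MUS is a trace $\{R_1,\dots,R_{t+1}\}$ as in the proof of Theorem 2, in which $l_i$ occurs only in $R_i$. Suppose some $\bar l_i$ occurs at least twice, and take the largest such $i$. For $i<j\le t$, join $R_j$ to the unique clause containing $\bar l_j$, and label the edge by the variable of $l_j$. Each such edge leads to a later clause, so we obtain a tree on $R_{i+1},\dots,R_{t+1}$.

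Take a shortest path in this tree between two different clauses containing $\bar l_i$. Its clauses, together with its labels and the variable of $l_i$, determine a square submatrix with two nonzeros per row and column. Each label column sums to zero, and the remaining column sums to $\pm2$. This contradicts balancedness.

Thus each $\bar l_i$ occurs once, and the same joining rule gives a tree on all the clauses. All multipliers (4) equal 1. By Theorem 2, the objective values of (5) at the vertices are the costs of the MUS, and Theorem 5 applies. ∎

## 7. Limits of Efficient Selection

Whenever Theorem 4 returns a MUS, there is a variable $\xi$ such that unit propagation refutes both $\mathcal F\wedge\xi$ and $\mathcal F\wedge\neg\xi$. If there is a conflict, any variable will do. Otherwise, take the variable of a complementary pair in a strongly connected component for $\mathcal Q$. The existence of such a variable is not enough for efficient selection.

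THEOREM 7. *Unless P = NP, no polynomial-time algorithm selects a MUS in every formula $\mathcal F$ given with a variable $\xi$ such that unit propagation refutes both $\mathcal F\wedge\xi$ and $\mathcal F\wedge\neg\xi$.*

*Proof.* Let $\Phi$ have variables $\alpha_i$, positive clauses $P_1,\dots,P_r$ and negative clauses $N_1,\dots,N_s$, with $r,s\ge1$. Satisfiability of such formulae is NP-complete (Garey and Johnson, 1979). Using new variables $\xi,\gamma,\eta_j,\pi_h$, let $\mathcal F$ have the following clauses, for all $i,j,h$:
$$K=(\neg\xi\vee\gamma),\quad(\xi\vee\neg\gamma),\quad(\neg\gamma\vee\alpha_i),\quad(\xi\vee\neg\alpha_i),$$
$$(N_j\vee\eta_j),\quad(\neg\xi\vee\pi_h),\quad(\neg\eta_j\vee\gamma),\quad(P_h\vee\neg\pi_h),\tag{6}$$
$$D_1=\bigvee_j\neg\eta_j\vee\bigvee_h\neg\pi_h,\qquad D_0=\bigvee_j\eta_j\vee\bigvee_h\pi_h.$$
From $\xi$, propagation makes every variable true and falsifies $D_1$. From $\neg\xi$, it makes every variable false and falsifies $D_0$.

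Start from the all-true or the all-false assignment, and flip one $\eta_j$ or one $\pi_h$. Exactly one clause is then false, and each clause of (6) arises in this way. Hence every MUS $\mathcal M$ contains all of (6).

If $K\in\mathcal M$, a model of $\mathcal M\setminus\{K\}$ makes $\xi$ true and $\gamma$ false. By (6), it makes all $\eta_j$ false and all $\pi_h$ true, and satisfies $\Phi$. Conversely, these values extend any model of $\Phi$ to a model of $\mathcal F\setminus\{K\}$, which forces $K\in\mathcal M$. Any MUS therefore decides the satisfiability of $\Phi$. ∎

Nor does a linear-time satisfiability test, even one valid for all subformulae, guarantee linear-time selection. The *orthogonal vectors* problem asks whether two sets $A,B\subseteq\{0,1\}^d$ of size $N$ contain vectors $a\in A$ and $b\in B$ with $a\cdot b=0$. Under the Strong Exponential Time Hypothesis (SETH), it has no $N^{2-\epsilon}d^{O(1)}$ algorithm for any $\epsilon>0$ (Williams, 2005).

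THEOREM 8. *Assume SETH, and let $\epsilon>0$. MUS selection cannot be solved in time $O(\|\mathcal F\|^{2-\epsilon})$ on formulae with two given variables whose four assignments each leave a renamable Horn formula (possibly with an empty clause).*

*Proof.* Given $A$ and $B$, delete the coordinates on which all vectors of $B$ vanish. Take the following clauses, of total length $O(Nd)$, for all $a\in A$, $b\in B$ and coordinates $i$:
$$U_a=(\neg\xi_1\vee\neg\xi_2\vee\alpha_a),\qquad(\neg\xi_1\vee\xi_2\vee\alpha_a),$$
$$\Big(\neg\xi_1\vee\tau_i\vee\bigvee_{a:\,a_i=1}\neg\alpha_a\Big),\quad\Big(\neg\xi_1\vee\eta_b\vee\bigvee_{i:\,b_i=1}\neg\tau_i\Big),\quad(\neg\xi_2\vee\neg\eta_b),\tag{7}$$
$$\Big(\neg\xi_1\vee\xi_2\vee\bigvee_b\neg\eta_b\Big),\quad\Big(\xi_1\vee\neg\xi_2\vee\bigvee_b\eta_b\Big),\quad(\xi_1\vee\xi_2).$$
Each assignment to $(\xi_1,\xi_2)$ leaves an unsatisfiable formula which is Horn, or becomes Horn on complementing all variables.

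Each clause of (7) is the only false clause under some assignment. For the first kind, take $(\xi_1,\xi_2)=(1,0)$ and make all other variables true except $\tau_i$ and the $\eta_b$ with $b_i=1$. For the second, take $(1,0)$ and make all others true except $\eta_b$. For the third, take $(0,1)$ and make all others false except $\eta_b$. Thus every MUS $\mathcal M$ contains (7).

Let $A'=\{a:U_a\in\mathcal M\}$. The clauses $U_a$ matter only under $(1,1)$. Under that assignment, $\mathcal M$ is unsatisfiable exactly when $A'\supseteq\{a:a\cdot b\ne0\}$ for some $b$. So $A'$ is inclusion-minimal with this property. Hence $A'\ne A$ if and only if an orthogonal pair exists. ∎

Finally, Theorem 1 describes all the MUS of an extended Horn or balanced formula, but they are hard to list. Khachiyan et al. (2008) proved such hardness for the irreducible infeasible subsystems of general linear systems. We follow their pattern of a few evident solutions together with others that are hard to find.

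THEOREM 9. *Unless P = NP, the MUS of $\mathcal F$ cannot be listed in time polynomial in $\|\mathcal F\|$ and their number, even if $\mathcal F$ is both balanced and extended Horn.*

*Proof.* It is NP-complete to decide whether an acyclic digraph has an $s$–$t$ path using at most one vertex from each of some given pairs (Gabow et al., 1976). Call such a path *admissible*. By splitting vertices into paths, subdividing arcs and adding isolated partners, we may assume that the pairs $\{v,v'\}$ partition $V\setminus\{s,t\}$, and that no arc joins two partners or joins $s$ to $t$. Delete all arcs entering $s$ or leaving $t$.

For $v\in V\setminus\{s,t\}$, introduce variables $\alpha_v$ and $\gamma_v=\gamma_{v'}$, and the clauses $(\alpha_v)$ and $(\neg\alpha_v)$. For each arc $(v,w)$ introduce
$$(\neg\alpha_v\vee\neg\gamma_v\vee\gamma_w\vee\alpha_{w'}),$$
omitting the first two literals if $v=s$ and the last two if $w=t$.

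Consider the arborescence with one arc $\gamma_v$ leaving the root for each pair, followed by two sibling arcs $\alpha_v$ and $\alpha_{v'}$. Each clause is the signed incidence vector of a single chain in this tree. The formula is therefore extended Horn (Chandru and Hooker, 1991). Its matrix is the transpose of a network matrix, so it is totally unimodular (Schrijver, 1986) and hence balanced.

The complementary unit clauses give $|V|-2$ MUS. Any other MUS contains an arc clause. By Theorem 6, each of its $\gamma$-variables occurs in exactly one arc entering the pair, say at $w$, and one arc leaving the pair. The latter leaves $w$, since otherwise the two clauses would share both $\gamma_w$ and $\alpha_{w'}$, giving a cycle in the incidence graph. Following arcs forward and backward therefore gives an admissible path.

Conversely, take the arc clauses of an admissible path, together with $(\alpha_v)$ and $(\neg\alpha_{v'})$ for its inner vertices $v$. Propagation along the path refutes these clauses. They include no complementary unit clauses, so they contain a further MUS.

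Run a supposed listing algorithm for the time it is allowed on $|V|-2$ outputs. It finishes with exactly that many MUS if and only if no admissible path exists. ∎

## 8. Conclusions

The vertices of Bruni's polyhedron always give exact MUS, namely the renamable Horn ones. The integral-point property is precisely the condition under which no other MUS exist. Selection remains possible in linear time for every formula containing an unsatisfiable q-Horn subformula, which settles the quadratic and q-Horn cases. For balanced formulae with nonnegative costs, a cheapest MUS takes a nearly linear number of arithmetic operations.

Theorem 4 selects one MUS, and does not extend the polyhedral description to all q-Horn MUS. The nested and linear-autarky classes also listed by Bruni have not been treated here.
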